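# Bisecting K-means and PDDP beyond ellipsoids: a sharp condition for a unique stable split of symmetric log-concave data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Savaresi and Boley showed that, for infinitely many points spread uniformly in an ellipse, bisecting K-means has one stable equilibrium, which is the split found by Principal Direction Divisive Partitioning (PDDP). We replace the ellipse by an arbitrary centrally symmetric log-concave distribution in any dimension. Suppose that bisecting the projection of the data on some direction gains more than twice as much as bisecting the projection on any orthogonal direction. We prove that K-means then has exactly one stable equilibrium, and that it is the optimal bisection. The factor 2 is best possible. The condition holds if the two largest covariance eigenvalues satisfy $\lambda_1>3\lambda_2$. In that case K-means started from PDDP converges to the optimum, which differs from the PDDP split on a mass of at most $3\lambda_2/(2\lambda_1)$. A random start through the centroid reaches the optimum with probability one if, in addition, the data are planar, or are mirror symmetric about the PDDP hyperplane, or satisfy $\lambda_1>6\lambda_2$.

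**Keywords:** Unsupervised clustering; K-means; principal direction divisive partitioning; log-concave distributions; centroid body

## 1. Introduction and problem statement

A divisive clustering method repeatedly cuts a data set into two parts. This paper studies one such cut when the data are described by a random vector $X\in\mathbb R^p$, $p\ge2$. The mean of $X$ is zero, and its covariance $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$. Two methods are compared:

- *bisecting K-means*, which alternates between computing two centroids and reassigning the data;
- *PDDP* [3], which cuts through the centroid, orthogonally to the leading eigenvector of $\Sigma$.

Savaresi and Boley [17] determined where K-means converges when $X$ is uniform in an ellipse with unequal axes. There are two equilibria. The stable one is the PDDP split, and it attracts every line through the centroid except the unstable one. They indicate that the same picture holds for ellipsoids in $\mathbb R^p$ (see also [16]).

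The other results we know also need a special model or dimension one. The equilibria of elliptical distributions are described by Tarpey, Li and Flury [19], and Tarpey [18] studies equilibria under coordinate symmetries. Convergence has been analyzed for Gaussian and sub-Gaussian mixtures [5,11], and, for an EM algorithm, for mixtures of two rotation-invariant log-concave densities [15]. On the line, log-concavity gives a unique equilibrium [7,20]. Finite samples of very high dimension can have a vast number of equilibria [9]. We know of no uniqueness theorem that covers general symmetric convex bodies, even in the plane.

The main contribution of this paper is such a theorem. Let $X$ have an even log-concave density. Examples are the uniform law on any centrally symmetric convex body, Gaussian laws, and products of Laplace or logistic laws. Put
$$h(w)=E|w\cdot X| .$$
The number $h(w)^2$ is the decrease in mean squared error obtained by the best bisection of the scalar data $w\cdot X$. Our condition is that some unit vector $e$ satisfies
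$$h(e)^2>2\,h(w)^2\qquad\text{for all unit vectors } w\perp e. \tag{1}$$
The results are the following.

- Under (1), the optimal bisection is unique and stable, and every other equilibrium is linearly unstable. The factor 2 can be replaced by a shape constant $\kappa\le2$, which equals 1 for ellipsoids. The stability and convergence statements of [17] are therefore a special case (Proposition 1).
- Condition (1) holds if $\lambda_1>3\lambda_2$. The optimum is then close to the PDDP split, and equal to it under mirror symmetry. If $\lambda_1>6\lambda_2$, a random start through the centroid converges to the optimum with probability one (Proposition 2).
- For independent coordinates, $\lambda_1>2\lambda_2$ suffices for convergence to the PDDP split from almost every start through the centroid (Proposition 3).
- Both occurrences of the factor 2 are sharp. Without central symmetry, no eigenvalue ratio guarantees uniqueness.

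Section 2 recalls the algorithms. Section 3 proves the results for infinite data sets. Section 4 treats sharpness and finite data sets.

## 2. Bisecting K-means and PDDP

A *split* is a hyperplane $\{u\cdot x=s\}$, $|u|=1$, with positive probability on both sides. It is *central* if $s=0$, and is then written $u^\perp$. Put
$$m=P(u\cdot X>s),\qquad G=E\big[X\,1\{u\cdot X>s\}\big].$$
Then $u\cdot G>0$, and the centroids of the two sides are $G/m$ and $-G/(1-m)$.

**Bisecting K-means: the algorithm.**

*Step 1.* Choose a split. The initialization of [17] chooses a central one.

*Step 2.* Replace the split by the perpendicular bisector of its two centroids,
$$u'=\frac{G}{|G|},\qquad s'=\frac{|G|}{2}\Big(\frac1m-\frac1{1-m}\Big), \tag{2}$$
and repeat.

**Bisecting K-means: remarks.** A fixed point of (2) is an *equilibrium*. The mean squared distance from $X$ to the centroid of its side is $E|X|^2-\Gamma$, where
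$$\Gamma(u,s)=\frac{|G|^2}{m(1-m)}$$
is the *gain*. As usual, a step strictly increases the gain unless the split is an equilibrium.

The functions $m$ and $G$ are $C^1$ in $(u,s)$, also when $u$ is not normalized. To see this, write the hyperplane as a graph and differentiate under the integral sign. The derivatives are integrals over the hyperplane of polynomials times the density. They are continuous by dominated convergence: a log-concave density decays exponentially and is continuous off the boundary of its support, and this boundary meets the hyperplane in a null set of the hyperplane.

By the Cauchy–Schwarz inequality, $\Gamma$ is at most twice the integral of $|X|^2$ over the less probable side. Hence $\{\Gamma\ge c\}$ is a compact set of splits for each $c>0$. Two consequences follow.

- The limit points of a run are equilibria, and they all have the same gain.
- A split of maximal gain exists and is an equilibrium. We call it *optimal*. It is optimal among all partitions into two parts, since one K-means step turns a partition of positive gain into a split that is at least as good.

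**PDDP: the algorithm.** Return $e^\perp$, where $e$ is a unit eigenvector of $\Sigma$ for $\lambda_1$.

**Log-concave data: remarks.** Marginals and one-dimensional tail functions of log-concave laws are log-concave [14]. If a real random variable $S$ has an even log-concave density $f$, then
$$\tfrac12ES^2\le(E|S|)^2\le\tfrac34ES^2,\qquad 2f(0)\,E|S|\le1 . \tag{3}$$
Indeed, $T(r)=P(|S|>r)$ satisfies $T(r+r')\le T(r)T(r')$ and $T(r)\le \exp(-2f(0)r)$. Integration gives the first and last bounds. By unimodality, $|S|$ is distributed as $\xi\rho$, with $\xi$ uniform on $[0,1]$ and independent of $\rho>0$. So $E|S|=E\rho/2$ and $ES^2=E\rho^2/3$, which gives the middle bound.

We also use the following case of a theorem of Ball [1]. If $g$ is an even log-concave density on $\mathbb R^2$, then
$$\|z\|=\Big(\int_0^\infty r^2g(rz)\,dr\Big)^{-1/3}\quad\text{is a norm.} \tag{4}$$

## 3. Theoretical results for infinite data sets

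In this section $X$ has an even log-concave density. The analysis takes five steps, after which the results are stated.

**(a) All equilibria are central.** Let $(u,s)$ be an equilibrium. Put $S=u\cdot X$ and $r(t)=E[S-t\mid S>t]$. The function $r$ is nonincreasing, because the tail of $S$ is log-concave.

The means of $S$ on the two sides are $s+r(s)$ and $s-r(-s)$. Their midpoint is $s$, so $r(s)=r(-s)$. If $s\ne0$, then $r$ is constant on $[-|s|,|s|]$. The density of $S$ is then a strictly decreasing exponential on that interval, which contradicts evenness. Thus $s=0$.

The same classical argument, applied to $w\cdot X$, justifies the interpretation of $h(w)^2$ in Section 1.

**(b) The dynamic model.** The function $h$ is a norm, namely the support function of the centroid body of $X$ [13]. It is $C^2$ away from the origin, and
$$\nabla h(v)=E[X\operatorname{sgn}(v\cdot X)]=2G(v,0),\qquad w^T\nabla^2h(v)\,w=2\int y^2g(0,y)\,dy . \tag{5}$$
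In the second formula, $v,w$ are linearly independent and $g$ is the density of $(v\cdot X,w\cdot X)$.

Let $\Phi=h\nabla h$ and $D$ be the gradient and the Hessian of $h^2/2$. Then
$$w^TD(v)w=L_v(w)+Q_v(w),$$
where
$$L_v(w)=(\nabla h(v)\cdot w)^2,\qquad Q_v(w)=h(v)\,w^T\nabla^2h(v)\,w .$$
The matrix $D(v)$ is positive definite and depends only on the line through $v$. Homogeneity gives $D(v)v=\Phi(v)$ and $v\cdot\Phi(v)=h(v)^2$.

By (2), central splits stay central and evolve by
$$u_{t+1}=\Phi(u_t)/|\Phi(u_t)| . \tag{6}$$
This is the population form of the $L_1$ principal component iteration [8]. Convexity and homogeneity of $h$ give
$$h(u_t)^2\le|\nabla h(u_t)|^2=\Gamma(u_t,0)\le h(u_{t+1})^2. \tag{7}$$

The equilibria are the unit vectors with $\Phi(u)=h(u)^2u$, that is, the critical points of $h$ on the sphere. Their gain is $h(u)^2$. The linearization of (6) at an equilibrium is $D(u)/h(u)^2$ restricted to $u^\perp$. We call its eigenvalues the *multipliers*.

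For an ellipsoid, $h(v)^2$ is proportional to $v^T\Sigma v$, and (6) is the power method. In the plane this is the model $\tan\alpha_{t+1}=(\lambda_2/\lambda_1)\tan\alpha_t$ of [17].

**(c) The shape constant.** Let $\kappa$ be the least number $\ge1$ such that
$$L_v(w)+\kappa^{-1}Q_v(w)\ \le\ h(w)^2\ \le\ L_v(w)+\kappa\,Q_v(w)\qquad\text{for all } v\neq0,\ w. \tag{8}$$
It is unchanged by invertible linear maps of the data. It equals 1 when $h^2$ is a quadratic form, and hence for ellipsoids. From (8),
$$h(w)^2/\kappa\le w^TD(v)w\le\kappa\,h(w)^2. \tag{9}$$

Dimension-free uniform convexity of centroid bodies goes back to [4]. Here we need the two-sided form (8), with the exact constant.

**Lemma.** *For every even log-concave density, in every dimension, $\kappa\le2$.*

*Proof.* If $w$ is parallel to $v$, then (8) is an equality. Otherwise let $g$ be the density of $(S,W)=(v\cdot X,w\cdot X)$, and let $\|\cdot\|$ be the norm (4). Rescale $w$ so that $Q_v(w)=h(v)^2$. By (5), this means $\|(0,1)\|^3=4/h(v)$.

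Let $\tau$ have the law of $W/S$ under the probability measure $|S|\,dP/h(v)$. Its density is
$$\frac{2}{h(v)}\int_0^\infty r^2g(r,rt)\,dr=\frac1{2\,n(t)^3},\qquad n(t)=\frac{\|(1,t)\|}{\|(0,1)\|}.$$
Moreover $h(w)=h(v)E|\tau|$ and $\nabla h(v)\cdot w=h(v)E\tau$. Put $U=E\tau_+$ and $V=E\tau_-$. Then $h(w)^2-L_v(w)=4UV\,Q_v(w)$, so we must prove
$$\tfrac12\le4UV\le2 .$$

*Upper bound.* A supporting functional of the norm at $(0,1)$ gives a number $t_0$ with $n(t)\ge|t-t_0|$ for all $t$. Hence $P(\pm(\tau-t_0)>x)\le1/(4x^2)$ for $x>0$. For an event $\mathcal E$ of probability $r$, it follows that
$$\pm E[(\tau-t_0)1_{\mathcal E}]\le\int_0^\infty\min\{r,1/(4x^2)\}\,dx=\sqrt r .$$
With $r=P(\tau>0)\in(0,1)$, this gives $U\le\sqrt r+t_0r$ and $V\le\sqrt{1-r}-t_0(1-r)$. Therefore
$$4r(1-r)UV\le\big((1-r)U+rV\big)^2\le r(1-r)\big(\sqrt r+\sqrt{1-r}\big)^2\le2r(1-r).$$

*Lower bound.* By the triangle inequality, $n$ is 1-Lipschitz. Put $R(t)=P(\tau>t)$ and $U(t)=E(\tau-t)_+$. Then
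$$R(t)\ge\tfrac12\int_0^\infty(n(t)+x)^{-3}dx=\frac1{4n(t)^2},\qquad\text{so}\qquad (R^{-1/2})'=\tfrac14(Rn^2)^{-3/2}\le2 .$$
Integrating once more,
$$U(t)\ge\int_0^\infty\big(R(t)^{-1/2}+2x\big)^{-2}dx=\tfrac12\sqrt{R(t)},\qquad\text{so}\qquad (1/U)'=R/U^2\le4 .$$
In the same way, $E(t-\tau)_+\ge\frac12\sqrt{1-R(t)}$. At $t=E\tau$ this expectation equals $U(t)$. Since one of $R$ and $1-R$ is at least $1/2$, we get $U(E\tau)\ge1/\sqrt8$.

Replacing $w$ by $-w$ if necessary, assume $E\tau\le0$. Then $U=U(0)$ satisfies $1/U\le\sqrt8+4|E\tau|$, while $V=U+|E\tau|$. Thus
$$4UV\ge4U^2+1-\sqrt8\,U=\big(2U-1/\sqrt2\big)^2+\tfrac12 .\qquad\blacksquare$$

For the next two steps, fix a unit vector $e$, put $\ell=\max\{h(w):w\perp e,\ |w|=1\}$, and assume
$$h(e)^2>\kappa\,\ell^2. \tag{10}$$
By the Lemma, (1) implies (10).

**(d) Equilibria of large gain.** Let $u$ be an equilibrium with gain $\mu=h(u)^2>\kappa\ell^2$. Then $u\cdot e\ne0$. By (9), the function $h(v)^2-\mu|v|^2$ is strictly concave on the affine hyperplane $e+e^\perp$. It vanishes with its gradient at $u/(u\cdot e)$, so it is negative at all other points of that hyperplane. It is also negative on $e^\perp\setminus\{0\}$. Hence $\pm u$ are the only maximizers of $h$ on the sphere.

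Conversely, a maximizer of $h$ is an equilibrium with gain at least $h(e)^2>\kappa\ell^2$. So, up to sign, exactly one equilibrium $u_*$ has gain above $\kappa\ell^2$.

**(e) Equilibria of small gain.** Fix a unit vector $w\perp e$. For $y>0$ put $v=e+yw$ and
$$A(y)=\Phi(v)\cdot e,\qquad B(y)=\Phi(v)\cdot w/y,\qquad\Delta=A-B .$$
Let $D_{11},D_{12},D_{22}$ be the entries of $D(v)$ with respect to $e,w$. From $D(v)v=\Phi(v)$,
$$A=D_{11}+yD_{12},\qquad B=D_{22}+D_{12}/y,\qquad h(v)^2=A+By^2 .$$
Also $A'=D_{12}$ and $(yB)'=D_{22}$. Consequently
$$\Delta'=(1+y^{-2})D_{12},\qquad\frac{d}{dy}\,\frac{h(v)^2}{1+y^2}=-\frac{2y\,\Delta}{(1+y^2)^2}. \tag{11}$$

The key observation is that
$$\text{there is no } y>0 \text{ with } \Delta'(y)=0 \text{ and } \Delta(y)\le0. \tag{12}$$
Indeed, if $\Delta'(y)=0$, then $D_{12}=0$, so $D_{11}=A>0$ and $D_{22}=B>0$. With $\eta=By^2/(A+By^2)$ we have
$$L_v(e)=A(1-\eta),\quad Q_v(e)=A\eta,\quad L_v(w)=B\eta,\quad Q_v(w)=B(1-\eta).$$
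Apply the right half of (8) to $e$ and the left half to $w$:
$$h(e)^2\le A(1-\eta+\kappa\eta),\qquad\kappa\,h(w)^2\ge B(1-\eta+\kappa\eta).$$
By (10), these inequalities force $A>B$. This proves (12).

Now let $u\ne\pm u_*$ be an equilibrium. By (d), its gain satisfies $\mu\le\kappa\ell^2<h(e)^2$. We claim that
$$e^TD(u)\,e>\mu . \tag{13}$$

If $u\perp e$, then (9) gives $e^TD(u)e\ge h(e)^2/\kappa>\ell^2\ge\mu$.

Otherwise $u$ is parallel to $e+y_0w$ for some unit $w\perp e$ and some $y_0>0$, and $A(y_0)=B(y_0)=\mu$. Since $h(e)^2>\mu$, the second formula in (11) shows that $\Delta(y_1)>0$ for some $y_1\in(0,y_0)$. By (12), $\Delta'(y_0)\neq0$. If $\Delta'(y_0)$ were positive, $\Delta$ would have a negative minimum inside $(y_1,y_0)$, again contradicting (12). Hence
$$\Delta'(y_0)<0. \tag{14}$$
So $D_{12}<0$ and $D_{11}=\mu-y_0D_{12}>\mu$, which is (13).

We can now state the main result.

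**Proposition 1.** *Let $X$ have an even log-concave density on $\mathbb R^p$, $p\ge2$, and assume (10). In particular, (1) suffices.*

*(i) There is exactly one optimal split, $u_*^\perp$. It is asymptotically stable among all splits, and its multipliers are at most $\kappa\ell^2/h(e)^2<1$. Every other equilibrium has gain at most $\kappa\ell^2$ and a multiplier greater than 1.*

*(ii) A run, central or not, converges to $u_*^\perp$ if and only if its gain exceeds $\kappa\ell^2$ at some step. The run started at $e^\perp$ does so.*

*(iii) The central starts whose runs converge to another equilibrium form a null set. If $p=2$, there are exactly two equilibria, and every central start except the unstable equilibrium converges to $u_*^\perp$.*

*(iv) If the law of $X$ is invariant under reflection in $e^\perp$, then $u_*=\pm e$. A run from any split $(u,s)$ converges to $e^\perp$ if and only if $u\cdot e\ne0$.*

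*Proof.* (i), (ii). The limit points of a run are equilibria with a common gain. So (a) and (d) give the uniqueness of the optimum and the criterion in (ii). By (7), the gain of $e^\perp$ is at least $h(e)^2>\kappa\ell^2$.

The sets $\{\Gamma>h(u_*)^2-\varepsilon\}$ are invariant neighborhoods of the optimal split, and they shrink to it as $\varepsilon\to0$. This gives asymptotic stability.

By (9) and the min-max principle, $D(u_*)$ has at most one eigenvalue above $\kappa\ell^2$. That eigenvalue is $h(u_*)^2\ge h(e)^2$, with eigenvector $u_*$. This bounds the multipliers.

At any other equilibrium $u$, (13) shows that $D(u)$ has an eigenvalue above $h(u)^2$. The corresponding eigenvector is orthogonal to $u$, so it gives a multiplier above 1.

(iii) For a $C^1$ self-map of a manifold with everywhere invertible derivative, the points whose orbits converge to a fixed point with an eigenvalue of modulus above 1 form a null set [10]. This applies to (6), since $D$ is positive definite.

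If $p=2$, every equilibrium other than $u_*$ is a nondegenerate local minimum of $h$ on the circle of unoriented directions. As there is only one local maximum, there is exactly one such minimum. By (7), no run that starts elsewhere can approach it.

(iv) By symmetry, $e$ is an equilibrium, and so $u_*=\pm e$ by (d). Also $\Phi(w)\cdot e=0$ for $w\perp e$. Therefore, as $y\to\infty$ in step (e),
$$\Delta(y)\to e^TD(w)e-h(w)^2\ge h(e)^2/\kappa-\ell^2>0 .$$
If $e+y_0w$ with $y_0>0$ were an equilibrium direction, (14) would give a negative minimum of $\Delta$ in $(y_0,\infty)$. This contradicts (12). Thus all the other equilibria are orthogonal to $e$.

Consider a split with $u_e=u\cdot e\ge0$, and put $X_e=e\cdot X$ and $Z=(u-u_ee)\cdot X$. The reflection symmetry gives
$$G\cdot e=\tfrac12E\big[\,|X_e|\,1\{|Z-s|<u_e|X_e|\}\big].$$
If $u_e=0$ this vanishes, so the normal stays orthogonal to $e$ forever. If $u_e>0$, the event is the region where the half-space and its mirror image differ, and it has positive probability. So $u_t\cdot e>0$ for all $t$.

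Suppose that such a run does not converge to $e^\perp$. Then all its limit points are equilibria $(\bar u,0)$ with $\bar u\perp e$. The function $G\cdot e$ is $C^1$ and vanishes when $u_e=0$. Hence, along a subsequence tending to $(\bar u,0)$,
$$\frac{u_{t+1}\cdot e}{u_t\cdot e}\to\frac{e^TD(\bar u)e}{h(\bar u)^2}\ge\frac{h(e)^2}{\kappa\ell^2}>1 .$$
So $u_t\cdot e$ eventually grows geometrically, which is impossible. $\blacksquare$

For an ellipsoid, (10) says only that the longest axis is unique, and (iv) applies. In the plane the multiplier bound in (i) is then exactly the value $\lambda_2/\lambda_1$ found in [17].

The next result expresses the hypothesis through the covariance and compares the two algorithms.

**Proposition 2.** *Let $X$ have an even log-concave density with $\lambda_1>3\lambda_2$, and let $e^\perp$ be the PDDP split.*

*(i) Condition (1) holds, so Proposition 1 applies. In particular, K-means initialized by PDDP converges to the optimal split. With $u_*\cdot e>0$,*
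$$P\big(\operatorname{sgn}(u_*\cdot X)\ne\operatorname{sgn}(e\cdot X)\big)\le\frac{3\lambda_2}{2\lambda_1}.$$

*(ii) Suppose $\lambda_1>6\lambda_2$, and start from $u_0^\perp$ with $u_0$ uniform on the sphere. Then*
$$P\big(\Gamma(u_t,0)\le\tfrac32\lambda_2\big)\le\sqrt{p+1}\,(6\lambda_2/\lambda_1)^t ,$$
*and the run converges to the optimal split with probability one.*

*Proof.* (i) By (3), $h(e)^2\ge\lambda_1/2$ and $\ell^2\le3\lambda_2/4$. This gives (1).

Write $u_*=e\cos\theta+w\sin\theta$, with $w\perp e$ a unit vector and $0\le\theta<\pi/2$. Then $h(u_*)\sin\theta=\nabla h(u_*)\cdot w\le h(w)$. So $\sin^2\theta\le3\lambda_2/(2\lambda_1)<1/2$, and $\tan^2\theta\le3\lambda_2/\lambda_1$.

Let $g$ be the density of $(e\cdot X,w\cdot X)$. The probability to be bounded equals
$$\int_0^{\tan\theta}\!\!\int|y|\,g(-ty,y)\,dy\,dt .$$
Put $v=e+tw$. By (3), (5) and (9),
$$\int g(-ty,y)\,dy\le\frac1{2h(v)},\qquad\int y^2g(-ty,y)\,dy=\frac{Q_v(w)}{2h(v)}\le\frac{3\lambda_2}{4h(v)},$$
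and $h(v)^2\ge\lambda_1/2$. By Cauchy–Schwarz, the inner integral is at most $\sqrt{3\lambda_2/(4\lambda_1)}$. Multiplying by $\tan\theta$ gives the claim.

(ii) We use a cone argument of the kind used for inertial manifolds [12]. Put $\alpha=1/4$, $\beta=3/2$ and $\gamma=\alpha\lambda_1$, and use eigenvectors of $\Sigma$ as coordinate axes. By (3), (9) and the Lemma, $\alpha\Sigma\preceq D(v)\preceq\beta\Sigma$ for all $v\ne0$.

For two points $v,\tilde v$, put $\delta=v-\tilde v$ and $\delta'=\Phi(v)-\Phi(\tilde v)$. Then $\delta'=\bar D\delta$, where $\bar D$ is the average of $D$ on the segment between them. The matrix $C=\Sigma^{-1/2}\bar D\Sigma^{-1/2}$ satisfies $(C-\alpha I)(\beta I-C)\succeq0$. Evaluating this form at $\Sigma^{1/2}\delta$ gives
$$\sum_j\Big(\frac{\delta_j'^2}{\lambda_j}+\alpha\beta\lambda_j\delta_j^2\Big)\le(\alpha+\beta)\sum_j\delta_j\delta_j' .$$
No interval $(\alpha\lambda_j,\beta\lambda_j)$ contains $\gamma$, so $\alpha+\beta\le\alpha\beta\lambda_j/\gamma+\gamma/\lambda_j$ for all $j$. Hence
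$$(\alpha+\beta)\delta_j\delta_j'\le\frac12\Big(\frac{\alpha\beta\lambda_j}{\gamma}+\frac\gamma{\lambda_j}\Big)\Big(\gamma\delta_j^2+\frac{\delta_j'^2}{\gamma}\Big).$$
Combining the two displays,
$$q(\delta')\ge\gamma^2q(\delta),\qquad\text{where}\quad q(\delta)=\sum_j\Big(\alpha\beta\lambda_j-\frac{\gamma^2}{\lambda_j}\Big)\delta_j^2 .$$
Now $q(e)=\frac56\alpha\beta\lambda_1$, while $q(\delta)\le\alpha\beta\lambda_1|\delta|^2$ for every $\delta$. So $v-\tilde v=re$ implies
$$|\Phi^t(v)-\Phi^t(\tilde v)|\ge\sqrt{5/6}\;|r|\,(\lambda_1/4)^t .$$

Let $\mathcal B_t$ be the set of $v\neq0$ in the unit ball such that the run from $u_0=v/|v|$ has $\Gamma(u_t,0)\le\frac32\lambda_2$. Along such a run, (7) gives $|\Phi(u_k)|\le\Gamma(u_k,0)\le\frac32\lambda_2$ for $k\le t$. Hence $|\Phi^t(v)|\le(\frac32\lambda_2)^t$.

It follows that each line parallel to $e$ meets $\mathcal B_t$ in a set of diameter at most $2\sqrt{6/5}\,(6\lambda_2/\lambda_1)^t$. The volume of the unit ball of $\mathbb R^{p-1}$ is at most $\sqrt{(p+1)/(2\pi)}$ times that of the unit ball of $\mathbb R^p$. Fubini's theorem now gives the stated bound.

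Finally $\frac32\lambda_2\ge\kappa\ell^2$, so Proposition 1(ii) gives convergence with probability one. $\blacksquare$

For independent coordinates, the closed-form model of [17] survives as an inequality valid at every step.

**Proposition 3.** *Let the coordinates of $X$ be independent, with even log-concave densities and variances $\lambda_1\ge\dots\ge\lambda_p$. For a central run with $u_{0,1}\ne0$,*
$$\Big|\frac{u_{t+1,j}}{u_{t+1,1}}\Big|\le\frac{2\lambda_j}{\lambda_1}\,\Big|\frac{u_{t,j}}{u_{t,1}}\Big|,\qquad j\ge2 .$$
*Hence, if $\lambda_1>2\lambda_2$, every such run converges to the PDDP split.*

*Proof.* We combine the zero-bias transform [6] with comparisons of peakedness [2]. For $Y$ with an even log-concave density, let $Y^*$ have density $E[Y1\{Y>y\}]/EY^2$. Then $E[Y\varphi(Y)]=EY^2\,E\varphi'(Y^*)$ for Lipschitz $\varphi$. Put $T(r)=P(|Y|>r)$. We first prove that, for $x>0$,
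$$T(2x)\le P(|Y^*|>x)=\frac{E[\,|Y|(|Y|-x)_+]}{EY^2}\le T(x/2). \tag{15}$$

For the left inequality, write $|Y|=\xi\rho$ as in Section 2. Integrating over $\xi$ shows that the numerator is at least $\frac13E[\rho^2(1-2x/\rho)_+]$. Both factors increase with $\rho$. So this is at least
$$\tfrac13E\rho^2\,E(1-2x/\rho)_+=EY^2\,T(2x).$$

For the right inequality, put $b=T(x/2)<1$. We must show that $\int_0^\infty kT\le0$, where $k(r)=(2r-x)1\{r>x\}-2br$. There is $r_0\ge x$ such that $k\le0$ before $r_0$ and $k\ge0$ after it. If $T(r_0)=0$, we are done. Otherwise choose $c$ with $\exp(-cr_0)=T(r_0)$. By log-concavity, $T(r)\ge\exp(-cr)$ before $r_0$, and the reverse holds after it. Thus
$$\int_0^\infty kT\le\frac2{c^2}\Big[\Big(1+\frac{cx}2\Big)\exp(-cx)-b\Big]\le\frac2{c^2}\big[\exp(-cx/2)-b\big]\le0 .$$
This proves (15).

Now let $u$ be the current normal and $u'$ the next one. By symmetry, $u_j'=0$ if $u_j=0$, and otherwise $u'_j$ has the sign of $u_j$. So assume $u_1,u_j\ne0$. Put $Y_i=u_iX_i$ and $Z=\sum_{i\ne1,j}Y_i$. Let $d(\cdot)$ denote the density at zero of a sum of independent terms. Formula (5) and the zero-bias identity give
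$$\frac{u_j'}{u_1'}=\frac{\lambda_j}{\lambda_1}\,\frac{u_j}{u_1}\,\frac{d(Y_1+Y_j^*+Z)}{d(Y_1^*+Y_j+Z)} .$$
If the other terms have an even unimodal sum, $d$ can only increase when the absolute value of one term is made stochastically smaller. Hence (15) yields
$$d(Y_1+Y_j^*+Z)\le d\big(Y_1+\tfrac12Y_j+\tfrac12Z\big)=2\,d(2Y_1+Y_j+Z)\le2\,d(Y_1^*+Y_j+Z).\qquad\blacksquare$$

## 4. Sharpness and finite data sets

Subsections 4.1 and 4.2 examine the hypotheses. Subsection 4.3 passes to finite samples, and Subsection 4.4 draws conclusions.

### 4.1. The factor 2 cannot be lowered

Let $Y_1,Y_2$ be independent with density $\frac12\exp(-|y|)$, and let $X=(Y_1,aY_2)$ with $1/2<a^2<1$. For the coordinate vectors $e_1,e_2$,
$$h(e_1)^2/h(e_2)^2=\lambda_1/\lambda_2=1/a^2,$$
and this ratio can be arbitrarily close to 2.

By (5), the multiplier at the PDDP split $e_1^\perp$ is $2a^2>1$. That split is therefore unstable, and $e_1$ does not maximize $h$. Neither does $e_2$, since $h(e_2)<h(e_1)$. So an optimal split is oblique, and its mirror image is a second optimal split.

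The constant 2 is thus best possible in (1), in the Lemma and in Proposition 3.

The density of this $X$ is a mixture of uniform densities on dilates of the rhombus $|x_1|+|x_2|/a\le1$. The uniform law on the rhombus therefore has the same function $h$ up to a constant factor. So (1) is sharp even among planar convex bodies.

### 4.2. Central symmetry cannot be dropped

With $Y_1,Y_2$ as above, let
$$X=\big(Y_1,\ \varepsilon(|Y_1|-1+Y_2)\big),\qquad0<3\varepsilon^2<1 .$$
The density is log-concave, because $|x|+\big|z-|x|\big|=\max\{z,2|x|-z\}$ is convex. The mean is zero and the covariance is $\operatorname{diag}(2,3\varepsilon^2)$, so $\lambda_1/\lambda_2$ is arbitrarily large.

The law is invariant under $x_1\mapsto-x_1$. A unique optimal split would have to be invariant too, so it would be horizontal or equal to $\{x_1=0\}$. Horizontal splits have gain at most $3\varepsilon^2<1$. For $s\ge0$, the split $\{x_1=s\}$ has gain
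$$\frac{(1+s)^2+\varepsilon^2s^2}{2\exp(s)-1}=1+\varepsilon^2s^2+O(s^3).$$
This equals 1 at $s=0$ and exceeds 1 for small $s>0$. Hence there are at least two optimal splits, however small $\varepsilon$ is.

### 4.3. Finite data sets

**Proposition 4.** *Under the hypotheses of Proposition 1, run K-means on the first $N$ terms of a sequence of independent copies of $X$. Suppose that the initial hyperplanes converge almost surely to a split whose infinite-data run converges to $u_*^\perp$. Then the hyperplane at which K-means stops converges almost surely to $u_*^\perp$ as $N\to\infty$. This applies to initialization by the sample PDDP split whenever $\lambda_1>3\lambda_2$.*

*Proof.* Almost surely, the sample versions of $m$ and $G$ converge uniformly over all half-spaces, because half-spaces form a Vapnik–Chervonenkis class and $|X|$ is integrable [21]. So the sample step and the sample gain converge uniformly on compact sets of splits.

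Choose $t$ and $c>\kappa\ell^2$ such that the infinite-data run has gain above $c$ at step $t$. For large $N$, the sample run has gain above $c$ at step $t$, and hence also when it stops.

The sample gain is at most $2/N$ times the sum of $|x_i-\bar x|^2$ over the smaller cluster. Since $E|X|^2<\infty$, the proportions of the two final clusters stay bounded away from zero. The final hyperplanes therefore lie in a compact set of splits. Their limit points are equilibria with gain at least $c$, and by Proposition 1(i) the only such equilibrium is $u_*^\perp$.

The last assertion follows from Proposition 2(i) and the convergence of the sample mean and covariance. $\blacksquare$

### 4.4. K-means versus PDDP: concluding remarks

For symmetric log-concave data with $\lambda_1>3\lambda_2$, the comparison is as follows.

- PDDP is exactly optimal if the data are mirror symmetric about its hyperplane. In general it differs from the optimum on a fraction at most $3\lambda_2/(2\lambda_1)$ of the data.
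- K-means has no stable equilibrium other than the optimum.
- K-means initialized by PDDP, which [17] recommends on experimental grounds, converges to the optimum. On samples, its output tends to the optimum as $N$ grows.

Two questions are left open. First, (1) is sharp, but the best constant in its covariance form is located only between 2 and 3. Second, for $p\ge3$, condition (10) alone is not shown to give convergence from almost every central start: we have not excluded runs that accumulate on a continuum of unstable equilibria without converging. Mirror symmetry or $\lambda_1>6\lambda_2$ removes this difficulty.
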